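# Position Matters: A Tight Capacity Law for Federated Neural Composition with Interchangeable Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural composition lets a federated server build a width-$p$ layer from a shared basis and $p^2$ coefficient blocks. If the blocks are treated as interchangeable, they are easy to train evenly, because every client can be sent the least trained ones. We determine the cost of this freedom. When each layer places its blocks in an independent random order, a network of depth $L$ can store only $\tilde O(Lp)$ labels, although it contains $Lp^2$ blocks. The bound holds for every training procedure and every nonlinearity. More generally, if blocks are interchangeable within $q\times q$ tiles, the capacity is $\tilde\Theta(Lp^2/q)$. The hidden factors are polynomial in $\log(Lp)$ and in the bit size of one block or feature group. We also give a position-preserving scheduler that keeps update counts balanced and reaches capacity $p^2$ at all power-of-two widths with a single pool of blocks.

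**Index Terms:** Federated Learning, Neural Composition, Model Capacity, Random Permutations.

## I. Introduction

Federated learning (FL) [1] trains one model on data held by many devices. These devices differ in memory and speed, and most cannot run the model that the server would like to obtain. Model-heterogeneous FL therefore gives each client a narrower model built from the global parameters.

*HeteroFL* [2] and *FjORD* [3] use nested sub-models, so the outer parameters are rarely trained. *Flanc* [4] writes each layer as a shared basis times a coefficient, but keeps a separate coefficient for every width. *Heroes*, by Yan et al. [5], cuts one coefficient into a pool of blocks. A client of width $p$ receives the $p^2$ least trained blocks, reshaped into a $p\times p$ grid. All blocks are then trained about equally often.

This rule has an unusual feature. A block has no permanent place: it may join one pair of feature groups in this round and an unrelated pair in the next. The purpose of balanced training is to make all parameters of a wide model useful, and the convergence bound in [5] does not say whether this happens. *How much of a layer remains useful when its blocks are interchangeable?*

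We show that only about $p$ of its $p^2$ blocks' worth remains. Our contributions are as follows:

- We prove that capacity is governed by the number of *windows*, meaning sets of interchangeable positions that feed the same output group (Theorem 1). The bound allows arbitrary finite-precision weights and nonlinearities. It applies to least-trained-first scheduling with random tie-breaking, and it also limits the approximation of Lipschitz functions.
- We construct ReLU networks that match the bound up to logarithmic factors, simultaneously in width, depth and tile size (Theorem 2).
- We show that balanced training does not require this loss. Scheduling whole sub-grids keeps the update counts balanced and restores quadratic capacity (Theorem 3).

## II. Background and Motivation

### A. Neural Composition

A composed layer of width $p$ receives feature groups $h_1,\dots,h_p$. It has a basis $v$ and one block $w_{ij}$ at each position $(i,j)$. Its output groups are

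$$
s_j=\sum_{i=1}^p \beta(h_i,w_{ij}),\qquad j=1,\dots,p. \tag{1}
$$

In a dense layer, $\beta(h,w)=(vw)^\top h$. In a convolutional layer, $\beta(h,w)$ is the convolution of $h$ with $vw$. We use only that $\beta$ is additive in each argument. The positions with a common $j$ form a *column*. The server stores $P^2$ blocks per layer, where $P$ is the largest width.

### B. Least-Trained-First Scheduling

Each block has a count, initially zero. When a client is assigned an integer number of local iterations, at most $\tau$, that number is added to the counts of its blocks. The algorithm in [5] selects the blocks with the smallest counts. It does not specify how ties are broken or how the grid is filled.

We complete the rule without using anything except the counts. The *anonymous scheduler* sorts each layer's blocks by count and breaks ties uniformly at random, independently across layers. It then fills the grid with the first $p^2$ blocks in that order.

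### C. Why Counting and Averaging Are Insufficient

Forgetting the order of $p^2$ blocks saves at most $2\log_2p$ bits per block. An unordered pool of slightly larger blocks still holds more than $p^2$ bits, so counting parameters modulo symmetry suggests quadratic capacity.

Averaging suggests the opposite. If the loss were convex in the blocks, Jensen's inequality would let us replace every block by the mean of its layer, and width would add nothing.

The truth lies between these. A deep network can isolate individual blocks, and it can test fine arithmetic properties of the sums in (1). An upper bound has to cover both abilities.

## III. Proposed Framework

*1) Network.* There are $L$ composed layers of the form (1), each evaluated once. The inputs to a layer are arbitrary functions of the network input $x$ and the sums of earlier layers. The output $f(x)\in[-1,1]$ is an arbitrary function of $x$ and all the sums. This covers activations, normalization, pooling and residual connections. We write $w$ for all placed blocks. A discrete variable $Z$ determines everything else, including the bases, biases, and input and output maps.

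*2) Windows.* A window is a nonempty set of positions in one column of one layer. The variable $Z$ also determines a partition of all positions into at most $M$ windows. Shuffling whole layers gives $M=Lp$. Shuffling within $q\times q$ tiles gives $M=Lp^2/q$.

*3) Capacity.* Fix inputs $x_1,\dots,x_n$ and draw labels $Y\in\{-1,1\}^n$ uniformly. A training procedure is any randomized map from $Y$ to $(Z,w)$. Define

$$
\operatorname{corr}=\frac1n\sum_{t=1}^n\mathbb E\,[Y_tf(x_t)].
$$

The capacity is the largest $n$ for which some inputs and some procedure achieve $\operatorname{corr}\ge1/2$. For binary outputs this means accuracy at least $3/4$.

## IV. Capacity Analysis

We work under three assumptions.

**Assumption 1. (*Finite Precision*)** In each layer, the input groups, blocks and sums lie in finite abelian groups $\mathcal H,\mathcal W,\mathcal S$, and $\beta:\mathcal H\times\mathcal W\to\mathcal S$ is bi-additive. An integer $k\ge2$ satisfies $|\mathcal H|,|\mathcal W|,|\mathcal S|,Lp^2<2^k$.

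Fixed-point arithmetic with exact accumulation has this form. Scale all numbers to integers, and work modulo an integer larger than twice any absolute value that can occur. If blocks and feature groups have polylogarithmically many bits, then $k$ is polylogarithmic in $Lp$.

**Assumption 2. (*Remaining Parameters*)** The entropy of $Z$ is at most $B$ bits.

For inputs of dimension $k^{O(1)}$, the bases, biases and input and output layers together need $B=Lp\,k^{O(1)}$.

**Assumption 3. (*Interchangeability*)** Given $(Y,Z)$, the law of $w$ is unchanged by any permutation of the blocks within any one window.

Write $e(y)=\exp(2\pi\sqrt{-1}\,y)$. Let $\sigma$ denote a uniformly random permutation of $\{1,\dots,N\}$. We use three known results.

**(F1)** [6, Theorem 1.1] For a real $N\times N$ matrix $(y_{ia})$ with $N\ge2$,

$$
\Big|\mathbb E\,e\Big(\sum_i y_{i\sigma(i)}\Big)\Big|\le\Big(\operatorname*{avg}_{i\ne i',\,a\ne a'}\cos^2\pi(y_{ia}-y_{i'a}-y_{ia'}+y_{i'a'})\Big)^{\lfloor N/2\rfloor/2}.
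$$

**(F2)** [7, Theorem 1.3] A complex square matrix whose entries are all within $0.195$ of $1$ has nonzero permanent.

**(F3)** [8], [9] Let $U\to A\to S$ be a Markov chain. If the laws of $S$ given any two values of $A$ are within total variation distance $\eta$, then $I(U;S)\le\eta\,I(U;A)$.

The plan is to cut every window into a few lists that have no outliers. For such a list, the law of its contribution to (1) is almost determined by a short sketch.

Let $G$ be an abelian group with $|G|<2^k$. A *character* is a homomorphism $\phi:G\to\mathbb R/\mathbb Z$, and $\|\cdot\|$ denotes distance to the nearest integer. For a list $A=(w_1,\dots,w_N)$ in $G$, with repetitions allowed, put

$$
\Delta_\phi(A)=\max_{a,a'}\|\phi(w_a-w_{a'})\|,\qquad V_\phi(A)=\frac1{N^2}\sum_{a,a'}\|\phi(w_a-w_{a'})\|^2 .
$$

Call $A$ *$\lambda$-regular* if $\Delta_\phi(A)^2\le\lambda V_\phi(A)$ for every character $\phi$. Set $\kappa=32k^3$.

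**Lemma 1.** Every nonempty list has a $\kappa$-regular sublist containing at least half of its entries.

*Proof.* Suppose that the current list violates regularity at $\phi$, and write $V=V_\phi>0$. Choose an entry $c$ with $\operatorname{avg}_a\|\phi(w_a-c)\|^2\le V$. Put $\epsilon=\sqrt{2kV}$ and delete every entry with $\|\phi(w_a-c)\|>\epsilon$. By Markov's inequality, this deletes at most a fraction $1/(2k)$. Before the deletion, some entry $z$ satisfies

$$
\|\phi(z-c)\|\ge\Delta_\phi/2>2k\epsilon .
$$

Suppose that this step can be performed $k$ times, with data $(\phi_j,c_j,z_j,\epsilon_j)$, and put $d_j=z_j-c_j$. For $l>j$, both $z_l$ and $c_l$ survived step $j$, so $\|\phi_j(d_l)\|\le2\epsilon_j$.

Take a combination of $d_1,\dots,d_k$ with coefficients in $\{0,\pm1\}$ whose first nonzero coefficient has index $j$. Its image under $\phi_j$ has norm greater than $2k\epsilon_j-2(k-1)\epsilon_j>0$. Hence the $2^k$ subset sums of the $d_j$ are distinct, contradicting $|G|<2^k$. The process therefore stops in fewer than $k$ steps, with at least half of the entries left. ∎

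**Lemma 2.** A uniformly random $N$-entry sublist of a $\kappa$-regular list is $8\kappa$-regular, except with probability at most $4^k\exp(-N/(32\kappa))$.

*Proof.* Let $A$ be the full list. Fix $\phi$ with $\Delta=\Delta_\phi(A)>0$, and fix a value $c$ occurring in $A$. The numbers $\|\phi(w_a-c)\|^2$ lie in $[0,\Delta^2]$. By the triangle inequality, their mean is at least $V_\phi(A)/4\ge\Delta^2/(4\kappa)$.

The Chernoff bound holds for sampling without replacement [10]. Thus their mean over the sublist is at least $\Delta^2/(8\kappa)$, except with probability $\exp(-N/(32\kappa))$. Take a union bound over the fewer than $4^k$ pairs $(\phi,c)$. Averaging over the entries $c$ of the sublist then shows that its $V_\phi$ is at least $\Delta^2/(8\kappa)$. Its $\Delta_\phi$ is at most $\Delta$. ∎

For lists $Q=(h_1,\dots,h_N)$ in $\mathcal H$ and $A=(w_1,\dots,w_N)$ in $\mathcal W$, let $\mu_{Q,A}$ be the law of $\sum_i\beta(h_i,w_{\sigma(i)})$. For a complex measure $\mu$ on $\mathcal S$ and a character $\chi$, write $\hat\mu(\chi)=\sum_s\mu(s)e(\chi(s))$.

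**Lemma 3.** Let $Q$ and $A$ be $8\kappa$-regular lists of length $N\ge2$. Fix $\chi$, and put

$$
\gamma_{ii'aa'}=\|\chi(\beta(h_i-h_{i'},w_a-w_{a'}))\|,\qquad \Delta=\max\gamma_{ii'aa'} .
$$

Then $|\hat\mu_{Q,A}(\chi)|\le\exp(-N\Delta^2/(128\kappa^2))$.

*Proof.* Fixing either argument of $\chi\circ\beta$ gives a character in the other. Let $(a_*,a_*')$ be the last two indices of a maximizing quadruple. Regularity of $A$, followed by regularity of $Q$, gives

$$
\operatorname*{avg}_{i,i',a,a'}\gamma_{ii'aa'}^2\ge\frac1{8\kappa}\operatorname*{avg}_{i,i'}\gamma_{ii'a_*a_*'}^2\ge\frac{\Delta^2}{64\kappa^2}.
$$

Removing the zero terms with $i=i'$ or $a=a'$ cannot decrease the first average. Now apply (F1), using $\cos^2\pi y\le1-4\|y\|^2$ and $\lfloor N/2\rfloor\ge N/4$. ∎

We next define the sketch of a list $A$. Among the differences $w_a-w_1$, choose a maximal family $g_1,g_2,\dots$ with distinct subset sums. It has fewer than $k$ members. By maximality,

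$$
w_a=w_1+\sum_l\xi_{al}g_l,\qquad \xi_{al}\in\{0,\pm1\}. \tag{2}
$$

Make these choices by a fixed rule. The *sketch* consists of $N$, $w_1$, the $g_l$, and the integer moments $\sum_a\prod_l\xi_{al}^{\alpha_l}$ for all multi-indices $\alpha$ of degree at most $16$. When $N<2^k$, it takes $O(k^{17})$ bits.

**Lemma 4.** There is an absolute constant $C_0$ such that the following holds with $K=C_0k^{17}$. Let $Q,A,A'$ be $8\kappa$-regular lists of length $N$, where $K\le N<2^k$. If $A$ and $A'$ have the same sketch, then

$$
d_{\mathrm{TV}}(\mu_{Q,A},\mu_{Q,A'})\le K/N .
$$

*Proof.* **Step 1: reduction to few variables.** As in (2), write $h_i=h_1+\sum_r\zeta_{ir}u_r$, where each $u_r$ is one of the differences $h_i-h_1$. Put

$$
b_{rl}=\beta(u_r,g_l),\qquad X_{rl}=\sum_i\zeta_{ir}\xi_{\sigma(i)l}.
$$

By bi-additivity,

$$
\sum_i\beta(h_i,w_{\sigma(i)})=\beta\Big(h_1,\sum_aw_a\Big)+\beta\Big(\sum_i(h_i-h_1),w_1\Big)+\sum_{r,l}X_{rl}b_{rl}.
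$$

The first two terms are deterministic and are the same for $A$ and $A'$. It suffices to compare the laws $\mu$ and $\mu'$ of the last term.

**Step 2: comparison of generating functions.** For a complex array $\theta=(\theta_{rl})$, define

$$
\Phi(\theta)=\mathbb E\,e\Big(\sum_{r,l}\theta_{rl}X_{rl}\Big)=\frac1{N!}\operatorname{per}\big[e(\zeta_i^\top\theta\,\xi_a)\big]_{i,a}.
$$

There are at most $k^2$ variables. On the polydisc $\max|\theta_{rl}|\le\rho:=1/(50k^2)$, every matrix entry is within $\exp(2\pi/50)-1<0.14$ of $1$. By (F2), $\Phi$ has an analytic logarithm $\Psi$ on a neighborhood of this polydisc, with $\Psi(0)=0$. On the polydisc, $\operatorname{Re}\Psi\le2\pi N/50\le N/4$.

Carathéodory's inequality says that an analytic function on the unit disc that vanishes at $0$ and has real part at most $m$ has all Taylor coefficients bounded by $2m$. Apply it to $z\mapsto\Psi(z\theta)$. Each homogeneous part of $\Psi$ is then bounded by $N/2$ on the polydisc. By Cauchy's estimate, each of the at most $k^{2j}$ coefficients of degree $j$ has modulus at most $(N/2)\rho^{-j}$.

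Define $\Phi'$ and $\Psi'$ in the same way from $A'$. A mixed moment of $X$ of order $j$ is a linear combination, with coefficients depending only on $Q$, of the quantities $\mathbb E\prod_{m\le j}\xi_{\sigma(i_m)l_m}$. After equal indices $i_m$ are grouped, each such quantity is an average over tuples of distinct indices $a$. Inclusion–exclusion expresses it through $N$ and the moments of $\xi$ of degree at most $j$.

Hence $\Phi$ and $\Phi'$ agree through degree $16$, and so do their logarithms. The coefficients of $\Gamma=\Psi'-\Psi$ therefore satisfy

$$
\Gamma_\alpha=0\ \text{ for }|\alpha|\le16,\qquad \sum_{|\alpha|=j}|\Gamma_\alpha|\le N(50k^4)^j. \tag{3}
$$

**Step 3: a correcting measure.** Put $\epsilon_0=16\kappa\sqrt{k/N}$. For large $C_0$, there is a positive integer $J$ such that $\epsilon=1/(4J)$ lies in $[\epsilon_0,2\epsilon_0]$, and moreover $50k^4\epsilon\le1/2$.

Let $\Lambda$ be the triangle wave of period $1/J$ with $\Lambda(y)=y$ for $|y|\le\epsilon$. Its Fourier series is

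$$
\Lambda(y)=\frac{8\epsilon}{\pi^2}\sum_{j\ge0}\frac{(-1)^j\sin(2\pi(2j+1)Jy)}{(2j+1)^2}=\sum_{m\in\mathbb Z}c_m\,e(my),\qquad\sum_m|c_m|=\epsilon .
$$

Define measures $\nu_{rl}=\sum_mc_m\delta_{mb_{rl}}$ on $\mathcal S$. They satisfy $\|\nu_{rl}\|_1\le\epsilon$ and $\hat\nu_{rl}(\chi)=\Lambda(\chi(b_{rl}))$.

Substitute these measures into the power series $\Gamma$, with convolution as the product. By (3), the series converges to a measure $\tilde\Gamma$ with

$$
\|\tilde\Gamma\|_1\le2N(50k^4\epsilon)^{17}\le C_1(k^{17}/N)^{15/2}\le \frac{K}{2N}.
$$

Here $C_1$ is absolute, and we take $C_0\ge2C_1$. Let $\nu=\exp(\tilde\Gamma)-\delta_0$, again under convolution. Then $\|\nu\|_1\le K/N\le1$.

**Step 4: the remainder.** Put $\omega=\mu'-\mu-\mu*\nu$ and fix a character $\chi$.

Suppose first that $\|\chi(b_{rl})\|\le\epsilon$ for all $r,l$. Then $\theta_{rl}=\Lambda(\chi(b_{rl}))$ is a real representative of $\chi(b_{rl})$, and $\theta$ lies in the polydisc. Therefore

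$$
\hat\mu'(\chi)=\Phi'(\theta)=\Phi(\theta)\exp\Gamma(\theta)=\hat\mu(\chi)\,(1+\hat\nu(\chi)),
$$

so $\hat\omega(\chi)=0$.

Otherwise some $\|\chi(b_{rl})\|$ exceeds $\epsilon_0$. Each $u_r$ is a difference within $Q$, and each $g_l$ is a difference within both $A$ and $A'$. Lemma 3 gives $|\hat\mu(\chi)|,|\hat\mu'(\chi)|\le\exp(-2k)$. Hence $|\hat\omega(\chi)|\le3\cdot4^{-k}$.

Fourier inversion now yields $\|\omega\|_1\le|\mathcal S|\cdot3\cdot4^{-k}\le3/N$. Thus $d_{\mathrm{TV}}(\mu,\mu')\le(K+3)/(2N)\le K/N$. ∎

The rate $1/N$ is what the main proof needs. A list takes $Nk$ bits to describe, so disclosing it with probability $K/N$ costs only $Kk$ bits on average.

**Theorem 1.** There is an absolute constant $C$ such that, under Assumptions 1–3, every choice of inputs and every training procedure satisfy

$$
\operatorname{corr}\le C\sqrt{\frac{B+k^{20}M}{n}}+2^{-k}.
$$

In particular, the capacity is at most $16C^2(B+k^{20}M)$.

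*Proof.* **Step 1: a summary that does not depend on the input.** For each window, fix a sequence of part sizes by repeatedly taking half of the remaining size, rounded up. There are at most $k$ parts. Split the window's blocks uniformly at random into parts of these sizes.

Apply Lemma 1 repeatedly to divide each part into at most $k$ lists that are $\kappa$-regular. Call these lists *cells*. Number all cells $A_1,\dots,A_m$ in order of layer, and let $N_c$ be the length of $A_c$. Then $m\le k^2M$ and $m<2^k$.

Call a cell *large* if $N_c\ge K$. The summary $D$ records $Z$, the cell lengths in every part, the sketch of every large cell, and the entries of every other cell. Thus

$$
H(D)\le B+O(k^{20}M).
$$

Set $\eta_c=K/N_c$ for large cells and $\eta_c=0$ for the others. Using independent coins, let $E_c=A_c$ with probability $\eta_c$, and let $E_c$ be an erasure symbol otherwise. Given $D$, the coins are independent of $Y$, and the disclosed cells contain at most $\sum_c\eta_cN_ck\le k^3KM$ bits on average. Since the labels are independent,

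$$
\sum_tI(Y_t;D,E)\le I(Y;D,E)\le B+O(k^{20}M). \tag{4}
$$

**Step 2: a forward pass, cell by cell.** By Assumption 3, applying an independent uniform permutation to every window does not change $\operatorname{corr}$. Fix $t$. We generate these permutations layer by layer while evaluating $f(x_t)$.

When a layer is reached, its inputs $h_i$ are known. In each of its windows, do the following.

1. Divide the positions into parts of the sizes fixed in Step 1. To form the next part, apply Lemma 1 to the inputs at the remaining positions, and take a uniformly random subset of the required size from the regular sublist.
2. Split each position part uniformly at random into sets whose sizes are the cell lengths of the corresponding block part.
3. Match each set to its cell by a uniformly random bijection.

Condition on $(Y,Z,w)$ and on all choices for earlier layers. The position parts are then independent of this window's block parts, and the block parts form a uniform split. Given both, operations 2 and 3 produce uniform bijections between corresponding parts. So the window receives a uniform permutation, independently of the other windows, as required.

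Let $Q_c$ be the list of inputs at the positions assigned to cell $c$. Let $S_c\sim\mu_{Q_c,A_c}$ be the contribution of that cell to its column. Let $R$ be an independent random seed that drives operations 1 and 2. Then $Q_c$ is a function of $(D,R,S_{<c})$, and the output is a function of $(D,R,S_1,\dots,S_m)$.

Each $Q_c$ is a uniformly random sublist of a $\kappa$-regular list. By Lemma 2 and a union bound, for large $C_0$, all large cells have $8\kappa$-regular $Q_c$ except with probability $2^{-k-1}$. Modify the pass by setting $S_c=0$ whenever this fails for a large cell. If $\tilde f_t$ is the modified output, then

$$
\mathbb E[Y_tf(x_t)]\le\mathbb E[Y_t\tilde f_t]+2^{-k}. \tag{5}
$$

**Step 3: replacing contributions by erasures.** Work in the modified pass and condition on a value of $D$. Fix $c$, and condition also on a value of $T=(R,S_{<c},E_{>c})$. Now $Q_c$ is fixed. The bijection for cell $c$ is independent of $T$, the labels and the cells, so $Y_t\to A_c\to S_c$ is a Markov chain.

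The laws of $S_c$ for any two possible values of $A_c$ are within distance $\eta_c$. For a large cell with regular $Q_c$, this is Lemma 4. In the other cases, either $A_c$ or $S_c$ is constant. By (F3), for this value of $D$,

$$
I(Y_t;S_c\mid T)\le\eta_c\,I(Y_t;A_c\mid T)=I(Y_t;E_c\mid T).
$$

Add $I(Y_t;T)$ to both sides, and apply the result for $c=m,m-1,\dots,1$. This replaces every $S_c$ by $E_c$. Averaging over $D$ and dropping the independent seed $R$, we obtain

$$
I(Y_t;\tilde f_t)\le I(Y_t;D,E). \tag{6}
$$

**Step 4: conclusion.** Since $\mathbb EY_t=0$ and $|\tilde f_t|\le1$, Pinsker's inequality gives $\mathbb E[Y_t\tilde f_t]\le\sqrt{2I(Y_t;\tilde f_t)}$. Average over $t$, and use (4)–(6) with the Cauchy–Schwarz inequality. This proves the first claim. The second follows from $2^{-k}\le1/4$. ∎

The theorem does not require shuffling at inference time. Symmetry during training is enough.

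**Corollary 1.** Consider FL with the anonymous scheduler, under Assumptions 1 and 2.

(a) Suppose that each pool is initialized with i.i.d. blocks, independently of everything else. Suppose also that the update rules do not depend on block indices, as is the case for block-wise averaging. Then the final width-$P$ model, with its blocks in stored order, has capacity $O(B+k^{20}LP)$.

(b) For any initialization and update rules, the width-$p$ model that the scheduler assembles in any given round has capacity $O(B+k^{20}\tau Lp)$.

*Proof.* (a) Relabel the pools by fixed permutations, one per layer. In law, this relabels the final pools in the same way and leaves $(Y,Z)$ unchanged. The initial law is invariant under relabeling, so the final law is too. Assumption 3 therefore holds with columns as windows.

(b) The counts in a pool always differ by at most $\tau$. Indeed, an assignment preserves differences among selected blocks and among unselected blocks. If a selected count $c$ and an unselected count $c'$ satisfy $0\le c'-c\le\tau$, then adding at most $\tau$ to $c$ keeps them within $\tau$.

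The sorted list thus has at most $\tau+1$ runs of equal counts. Given the training history, each run is in uniformly random order. Add the run boundaries within the grid to $Z$, at a cost of at most $L\tau k$ bits. Intersecting runs with columns gives at most $(\tau+1)Lp$ windows. ∎

The restriction also applies to smooth targets.

**Corollary 2.** Suppose that a procedure maps each $1$-Lipschitz function $g$ on $[0,1]^d$ to a network satisfying Assumptions 1 and 3, with $g$ in place of $Y$ and with $Z$ taking at most $2^B$ values. Then for some such $g$,

$$
\mathbb E\|f-g\|_{L^1}\ge c_d\,(B+k^{20}M)^{-1/d},
$$

where $c_d>0$ depends only on $d$.

*Proof.* Let $m$ be the least integer with $m^d\ge16C^2(B+k^{20}M)$. Divide the domain into $m^d$ cubes of side $1/m$. On cube $t$, let $g_Y$ be $Y_t$ times the distance to the boundary of that cube. This function is $1$-Lipschitz.

Fix an offset in the central subcube of side $1/(2m)$, and apply Theorem 1 to the sign of $f$ at the $m^d$ points with this offset. On average, at least a quarter of the signs are wrong. Each wrong sign causes an error of at least $1/(4m)$. Integrating over offsets gives expected error at least $2^{-d}/(16m)$, averaged over $Y$. ∎

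The next result shows that Theorem 1 has the correct dependence on $M$.

**Theorem 2.** Let $q\le p$ be powers of two, and let $L$ be even. Cut every layer into $q\times q$ tiles, and permute the blocks of each tile uniformly and independently. There are $n\ge Lp^2/(8q)$ inputs such that, for every labeling, some ReLU network of this form with a thresholded output returns each label with probability at least $0.98$. It has $B=0$ and $k=O(\log^3(Lp))$.

*Proof.* Put $m=\max(1,q/4)$. The tiles divide the groups into $p/q$ bands. The inputs are the binary codes of the tuples $(r,a,a',c)$ with $r\le L/2$, with $a,a'\le p/q$, and with $c\le m$. Write $\operatorname{dist}$ for Hamming distance. The distance from $x$, or from one field of $x$, to a fixed string is linear in $(1,x)$.

All bases are identity matrices. Each group has carry channels $(1,x,z)$, gate channels $g$, and a hit channel $o$. Initially $z$, $g$ and $o$ are zero. Every block sends $(1,x,z)/p+(0,0,o)$ to the carry channels of its output group. Under any arrangement, all groups therefore keep $(1,x)$, and $z$ accumulates all earlier hits. Gate and hit channels receive only the following contributions.

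*Layer $2r-1$.* For each band $a$, exactly one block feeding that band writes $(1,x)-\operatorname{dist}(a(x),a)\mathbf 1$ to the gate channels, where $a(x)$ is the second field of $x$. After the ReLU, exactly one group has $g=(1,x)$, and it lies in band $a(x)$. All other groups have $g=0$.

*Layer $2r$.* In tile $(a,a')$, give each of the $m$ keys $y=(r,a,a',c)$ to $q^2/m$ blocks. A block with key $y$ writes to the hit channel the linear form in $g$ whose value at $g=(1,x)$ is

$$
\mathbf 1[Y_y=1]-\operatorname{dist}(x,y).
$$

After the ReLU, a hit occurs exactly when $Y_x=1$ and a block attached to the active group has key $x$.

Output $+1$ if any hit occurred, and $-1$ otherwise. Negative labels are always correct. For a positive label, the active group meets $q$ random blocks of the tile that holds key $x$. It misses that key with probability at most $(1-1/m)^q\le\exp(-4)<0.02$.

There are $O(\log(Lp))$ channels per group and $O(\log(Lp))$ bits per number. Only the blocks depend on the labels. ∎

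Together, Theorems 1 and 2 give the capacity law $\tilde\Theta(Lp^2/q)$.

## V. Problem Formulation and Algorithm Design

### A. Problem Formulation

We seek a scheduler with two properties. First, the gap between block counts should stay bounded for every sequence of client widths and local update frequencies. Second, one pool should support quadratic capacity at all widths, for every sub-model that the scheduler can issue.

We take $P$ and all widths to be powers of two. Rounding a width down loses at most a factor of four in the number of blocks.

### B. Algorithm Description

We apply the least-trained-first rule of [5] to whole sub-grids. As in *FedRolex* [11], a sub-model consists of consecutive groups with their original connections. Layer $\ell$ joins the groups at level $\ell$ to those at level $\ell+1$. For width $p$, divide the groups $0,\dots,P-1$ at each level into $P/p$ consecutive bands.

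**Algorithm 1: Procedure at the server**

1. For every width $p$ and every pair of bands $(a,a')$, keep a counter, initially zero.
2. When a client of width $p$ arrives, choose a pair with the smallest counter for that width.
3. Send the sub-model that uses band $a$ at odd levels and band $a'$ at even levels.
4. Add the client's number of local iterations to that counter.

**Theorem 3.** Algorithm 1 has the following properties.

(a) At all times, the counts of any two blocks in a layer differ by at most $\tau\log_2P$.

(b) Fix $L\ge1$. For every labeling of $\{0,\dots,P-1\}^2$, there is one ReLU network with a thresholded output, $B=0$ and $k=O(\log^3P)$, such that every issued sub-model of width $p$ is correct on all $p^2$ inputs in $\{0,\dots,p-1\}^2$.

*Proof.* (a) The counters for one width differ by at most $\tau$, because only a smallest counter is increased. A block belongs to exactly one sub-grid of each width, so its count is a sum of one counter per width. Width $P$ contributes equally to all blocks, and there are $\log_2P$ other widths.

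(b) Write the input as $(x',x'')$ in binary, and put $i_l=i\bmod2^l$ for $0\le l\le\log_2P$. Input group $i$ contains the constant $1$, the bits of $x''$, and the indicators

$$
g_{il}=\operatorname{ReLU}(1-\operatorname{dist}(x',i_l)).
$$

In the first composed layer, block $(i,j)$ writes to channel $l$ the value

$$
\mathbf 1[Y_{(i_l,j_l)}=1]\,g_{il}-\operatorname{dist}(x'',j_l).
$$

The sum over a band is positive exactly when $x''=j_l$, some $i$ in the band has $i_l=x'$, and $Y_{(x',x'')}=1$. Later layers add up all channels after the ReLU. The output is $+1$ exactly when the total is positive.

Negative labels are always correct. If $p=2^l$, every band contains every residue modulo $p$. Channel $l$ therefore detects every positive label with $x',x''<p$. ∎

## VI. Performance Evaluation

Our evaluation is analytical. Table I collects the guarantees for polylogarithmic $k$ and $B=\tilde O(Lp)$. For fixed depth, the last row is optimal up to logarithmic factors, by Theorem 1 with windows of size one.

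**Table I. Balance and capacity at width $p$.**

| Placement of blocks | Gap between counts | Capacity |
|---|---|---|
| Shuffled within layers | not applicable | $\tilde\Theta(Lp)$ |
| Shuffled within $q\times q$ tiles | not applicable | $\tilde\Theta(Lp^2/q)$ |
| Anonymous least-trained-first | at most $\tau$ | $\tilde O(\tau Lp)$ |
| Algorithm 1 | at most $\tau\log_2P$ | at least $p^2$ |

These results have three limits.

First, the factor $k^{20}$ is large and has not been optimized. The law identifies how capacity scales with width. It makes no numerical prediction for small grids such as the $3\times3$ example in [5], and it does not contradict the experiments reported there.

Second, Assumption 3 excludes implementations that use block identities. Examples are listing the selected blocks in stored order, as the illustration in [5] appears to do, and sharing one random order across all layers. Recurrent reuse of a layer is also outside our model. We leave these cases open.

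Third, Theorems 2 and 3 show that suitable weights exist. They do not show that gradient descent finds them.

## VII. Related Work

Sub-model training has been developed through nested extraction [2], [3], rolling extraction [11] and neural composition [4], [5]. Its theory has concentrated on convergence and on the residual error caused by masking [5], [12], [13]. Those results describe particular optimization methods. Theorem 1 restricts what any method can represent once blocks are interchangeable.

With fixed weight positions, the capacity of deep networks is known to be close to the number of weights under broad conditions [14], [15]. Parameter symmetries sharpen covering-number bounds [16], but counting cannot give our result, as Section II-C explains. Networks with i.i.d. weights have Gaussian limits [17] and degenerate mean-field limits [18] under particular scalings. Theorem 1 needs no scaling or moment condition, and it allows the weight distribution to depend on both the width and the labels. We know of no earlier capacity bound for shuffled deep networks that is nearly linear in the width.

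The proof adapts several existing ideas. Lemma 1 is an analogue for characters of outlier removal [19], and distinct subset sums play a related role in the sparsification of Cayley graphs [20]. Moment-based covers in total variation are known for sums of independent variables [21]. Expanding the logarithm of a permanent in a zero-free region is Barvinok's method [7]. The triangle wave comes from a classical proof of Bernstein's inequality. Roos's inequality has recently been used for anti-concentration of permutation sums, including in finite abelian groups [22], [23]. The comparison with erasure channels follows Polyanskiy and Wu [9], and summing information over labels is the standard argument for random access codes [24]. What is new is a short summary of a shuffled window that serves every input at once, together with the capacity law that follows from it.

## VIII. Conclusion

We have determined, up to factors polynomial in the block and feature size and logarithmic in the network size, what interchangeable coefficient blocks cost. Interchangeability within $q\times q$ tiles divides capacity by $q$. Full interchangeability reduces it from quadratic to linear in the width, whatever the training procedure. Balancing sub-grids keeps the training counts even and avoids this loss.
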